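# AuDRO: Audited Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Small subpopulations and outliers both appear in a training set as instances with high loss. DORO (Zhai et al., 2021) protects the former against the latter, but only while the outlier fraction $\epsilon$ is below the size $\alpha$ of the smallest subpopulation. When $\epsilon\ge\alpha$, no learner has a nontrivial worst-case guarantee from the data alone. In this work we let the learner *audit* an instance, that is, ask whether it is an outlier. We determine the minimax excess risk with $m$ audits in this regime, up to logarithmic factors. The results cover CVaR and $\chi^2$-DRO under a moment condition on the loss, both for arbitrary model classes and for convex losses. For convex losses, each audit is worth $1/\epsilon$ clean samples. For arbitrary classes, we show that two rounds of audits estimate the clean loss distributions of all models at once, with the variance of $m/\epsilon$ clean samples plus a term of order $1/m$. One round cannot do this. The same theorem determines how many domain labels are needed to select a model as well as a domain-aware oracle.

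## 1 Introduction

Under subpopulation shift, a model is judged by its risk on the worst of several domains, and the learner often does not know what the domains are. Distributionally robust optimization (DRO) handles this by putting more weight on instances with high loss (Hashimoto et al., 2018; Duchi & Namkoong, 2021). Outliers receive this weight too. Hashimoto et al. therefore asked whether a learner can be both fair to latent subpopulations and robust to outliers.

Zhai et al. (2021) proposed DORO, which removes the $\epsilon$-fraction of instances with the highest loss before applying DRO. They bounded its excess risk and showed that the dependence on $\epsilon$ is optimal. However, the bound is vacuous once $\epsilon$ reaches $\alpha$, because the removed instances may then be an entire minority. Their own benchmarks are at this scale. The smallest domains of CelebA and CivilComments make up 0.85% and 0.37% of the training data, and the trimming levels used are 0.5% to 1%.

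The natural remedy is to have someone inspect some of the data. Inspecting all $n$ instances is expensive, while keeping only $m$ inspected instances wastes the rest. We ask how many audits are needed to learn as well as if all $n$ instances had been checked.

Roughly, the answer is $\epsilon n$, the number of outliers, even though so few audits cannot find most of them. Table 1 gives the precise rates.

**Table 1.** Minimax excess risk with $m$ audits when $\alpha\le\epsilon\le1/2$, up to logarithmic factors. Entries are in units of the trivial bound $B$ and are capped at 1. The loss has a bounded $p$-th moment and $d$ is the dimension. Section 2 defines $B$ and $\alpha_*$.

| | CVaR | $\chi^2$-DRO |
|---|---|---|
| No audits | $1$ | $1$ |
| Arbitrary class | $\sqrt{\frac{\epsilon d}{\alpha m}}+\left(\frac{d}{\alpha m}\right)^{1-1/p}$ | $\left(\frac{d}{\alpha_* m}\right)^{1/2-1/p}$ |
| Convex loss | $\sqrt{\frac{\epsilon d}{\alpha m}}$ | $\left(\frac{\epsilon d}{\alpha_* m}\right)^{1/2-1/p}$ |

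**Contributions**

- We show in Section 3 that one round of audits, however it is chosen, is in the worst case no better than auditing at random.
- We propose AuDRO in Section 4. Its two-round version reweights the data so that the outliers cancel for every model simultaneously, while every genuine instance keeps weight one. Its sequential version handles convex losses with no Lipschitz or smoothness assumption.
- We prove the upper and lower bounds of Table 1 in Section 5.
- We give a quantitative answer in Section 6 to the model selection question left open by Zhai et al.

**Related Work** Later work on DRO with outliers includes Wasserstein formulations (Nietert et al., 2023; Li et al., 2025), robust CVaR minimization (Mulumudi et al., 2026) and survival models (Kim et al., 2026). These methods use only the contaminated data. Charikar et al. (2017) add a small trusted sample, which the learner does not choose. For model selection, Yang et al. (2023) compare criteria that use no domain labels, and Lokhande et al. (2022) train with partial domain labels.

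Correcting a large cheap sample with a small verified one goes back to two-phase sampling (Neyman, 1938). It underlies prediction-powered and active inference (Angelopoulos et al., 2023; Zrnic & Candès, 2024), and our weights have the standard inverse-probability form used there. The new part is a single audit distribution, learned with no model of the outliers, that controls the variance for an entire function class.

The closest result in spirit is that of Hanneke (2025), who removed the disagreement coefficient from the leading term of agnostic active learning by repeatedly isolating regions of high variance. That algorithm finds one good binary classifier. Ours uses two rounds and estimates every function in a class to an accuracy set by its own clean second moment.

Our proofs borrow the multiplicative update of Cesa-Bianchi et al. (2007) and the approachability argument of Blackwell (1956). The convex algorithm combines importance-weighted querying (Beygelzimer et al., 2009) with continuous exponential weights (Hazan et al., 2007). Its analysis produces a soft truncation of the loss similar to that of Catoni (2012).

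## 2 Background

### 2.1 Subpopulation Shift and DRO

Let $P$ be the clean distribution and $\ell(\theta;z)\ge0$ the loss of a model $\theta\in\Theta$. Given domains $\mathcal D_1,\dots,\mathcal D_K$ of probability at least $\alpha\le1/2$, the worst-case risk is $\mathcal R_{\max}(\theta)=\max_k\mathbb E_P[\ell(\theta;Z)\mid\mathcal D_k]$. It is bounded above by each of the two DRO risks

$$\mathrm{CVaR}_\alpha(\theta)=\inf_\eta\Big\{\eta+\tfrac1\alpha\mathbb E_P(\ell-\eta)_+\Big\},\qquad \mathcal R_{\chi^2}(\theta)=\inf_\eta\Big\{\eta+c\,\|(\ell-\eta)_+\|_2\Big\},\tag{1}$$

where $c^2=1+(1/\alpha-1)^2$ and norms are taken under $P$ (Zhai et al., 2021, Corollary 2). These risks equal $\sup_q\mathbb E_P[q\ell]$ over densities $q$ with $q\le1/\alpha$ and with $\|q\|_2\le c$, respectively. We write $\mathcal R$ for either one.

Let $\alpha_*=\alpha$ for CVaR and $\alpha_*=c^{-2}$ for $\chi^2$-DRO. Since $c^2\ge1/\alpha\ge2$, we have $\alpha_*\le\alpha$. Fix $p>2$ and put $\nu=\frac12-\frac1p$. If $\|\ell(\theta;Z)\|_p\le\sigma$, then Hölder's inequality gives

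$$0\le\mathcal R(\theta)\le B:=\sigma\alpha_*^{-1/p}.$$

The infimum in (1) is then attained at some $\eta\in[0,B]$ for CVaR, and at some $\eta\in[-4\sigma,B]$ for $\chi^2$-DRO. For the last lower limit, note that the objective is at least $(c-1)|\eta|$ when $\eta<0$ and at most $c\sigma$ when $\eta=0$.

### 2.2 Outliers and Audits

Instances are drawn i.i.d. from $P_{\rm train}=(1-\epsilon_0)P+\epsilon_0\tilde P$, where $\tilde P$ is arbitrary. The learner knows an upper bound $\epsilon\le1/2$ on $\epsilon_0$. Each instance $z_i$ has a hidden bit $o_i$, which is 1 if it was drawn from $\tilde P$. An *audit* reveals $o_i$. A *round* is a set of audits chosen before any of their answers is seen. The excess risk of $\hat\theta$ is $\mathcal R(\hat\theta)-\inf_\theta\mathcal R(\theta)$.

We consider two settings:

- **Arbitrary class.** The sets $\{z:\ell(\theta;z)>\tau\}$, for $\theta\in\Theta$ and $\tau\ge0$, have VC dimension at most $d$.
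- **Convex loss.** $\Theta\subset\mathbb R^d$ is a convex body and every $\ell(\cdot\,;z)$ is convex.

We assume the usual measurability conditions. The letter $C$ denotes absolute constants that may change between uses.

## 3 One Round of Audits is Not Enough

A common way to clean data is to score the instances, for example by their loss under a trained model, and send the most suspicious ones for review. Every such procedure is subject to the following bound.

**Proposition 1.** *Let $\alpha\le\epsilon$. There is a class of VC dimension $O(d)$ with the following property. Every learner that makes $m$ audits in one round, even if it knows $P_{\rm train}$, has expected excess CVaR risk $\Omega\big(B\min\{1,\sqrt{d/(\alpha m)}\}\big)$ on some instance with $\sup_\theta\|\ell(\theta;Z)\|_p\le\sigma$.*

This is the rate of $m$ clean samples, so the unaudited data are of no help. The reason is that different models have high loss in different regions. The outliers can gather in any one of these regions without changing $P_{\rm train}$, so the learner must use some audits to decide where to spend the others.

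## 4 AuDRO

**Audited Weights** Suppose instance $i$ is audited with probability $a(i)$. Give it weight $w_i=1-1/a(i)$ if it is audited and found to be an outlier, and weight 1 otherwise. Each outlier then has expected weight zero. Thus $\sum_iw_if_i$ is an unbiased estimate of the clean sum of $f$, with variance $\sum_io_if_i^2(1/a(i)-1)$.

We want this variance to be comparable to the clean sum of squares for every $f$ in a family $\mathcal F$, while $\sum_ia(i)$ stays comparable to the number of outliers. Algorithm 1 keeps a multiplier $W_f$ for each variance constraint and a multiplier $V$ for the budget.

> **Algorithm 1** Two-round AuDRO
>
> **Input:** a finite family $\mathcal F\subset[-1,1]^n$, an integer $1\le m\le n$, and $\delta\in(0,1)$.
>
> 1. Set $\Lambda_{\mathcal F}=\log(12|\mathcal F|^2/\delta)$. If $m^2\le n\Lambda_{\mathcal F}$, return $w\equiv1$.
> 2. *First round.* Audit $i_1,\dots,i_m$, drawn uniformly from $[n]$ with replacement.
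> 3. Set $a_0=m/n$, $V=1$ and $W_f=1$ for all $f$. For $t=1,\dots,m$, define for all $i$
> $$\omega_t(i)=\frac{a_0}{V|\mathcal F|}\sum_fW_ff_i^2,\qquad a_t(i)=\min\{1,\,a_0+\omega_t(i)\},$$
> and then, with $i=i_t$ and $a=a_t(i)$, update
> $$V\leftarrow V\Big(1+\frac{a-a_0-o_i}2\Big),\qquad W_f\leftarrow W_f\Big(1+\frac{a_0f_i^2}2\Big(\frac{o_i}a-1\Big)\Big).$$
> 4. *Second round.* Audit each $i$ independently with probability $\bar a(i)=\frac1m\sum_ta_t(i)$.
> 5. Return $w_i=1-1/\bar a(i)$ for the outliers found in step 4, and $w_i=1$ for all other $i$.

**Audited Risk** Draw $n=\lfloor m/(2\epsilon)\rfloor$ instances. Run Algorithm 1 with $\mathcal F$ consisting of the all-ones vector and the vectors $(\mathbf 1\{\ell(\theta;z_i)>\tau\})_i$. Put $\Lambda=d\log(2n)+\log(2/\delta)$ and $\zeta=\Lambda/m$. For $\tau\ge0$ and a large absolute constant $C_1$, define

$$\hat S_\theta(\tau)=\frac{\sum_iw_i\mathbf 1\{\ell(\theta;z_i)>\tau\}}{\sum_iw_i},\qquad S^-_\theta(\tau)=\sup_{\tau'\ge\tau}\Big(\hat S_\theta(\tau')-C_1\sqrt{\epsilon\zeta\,\hat S_\theta(\tau')_+}-C_1\zeta\Big).$$

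We take $\hat S_\theta=0$ if the denominator vanishes, and we clip $S^-_\theta$ to $[0,1]$. Then $S_\theta^-$ is the survival function of a nonnegative random variable. The *audited risk* $\mathcal R^-(\theta)$ is (1) evaluated on this variable. The audits do not depend on $\alpha$ or on the divergence, so one set of audits serves all choices of them.

**Convex Losses** Here we minimize jointly over $\theta$ and the dual variables, which together form a point $u$ of a convex body $U$. For CVaR, let

$$U=\Theta\times[0,B],\qquad G(u;z)=\eta+\frac{(\ell(\theta;z)-\eta)_+}{\alpha}.$$

For $\chi^2$-DRO, let

$$U=\Theta\times[-4\sigma,B]\times[B/n,5B],\qquad G(u;z)=4\sigma+\eta+\frac\mu2+\frac{c^2(\ell(\theta;z)-\eta)_+^2}{2\mu}.$$

In both cases $G$ is nonnegative and convex in $u$.

> **Algorithm 2** Sequential AuDRO
>
> **Input:** $n$ instances, a step size $\lambda$, and the threshold $T=B/\epsilon$.
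>
> Let $\pi_1$ be uniform on $U$. For $t=1,\dots,n$:
>
> 1. Let $u_t$ be the mean of $\pi_t$, and let $\theta_t$ be its $\Theta$-component.
> 2. Audit $z_t$ with probability $a_t=\min\{1,G(u_t;z_t)/T\}$.
> 3. If $z_t$ is audited and is not an outlier, set $\pi_{t+1}(u)\propto\pi_t(u)e^{-\lambda G(u;z_t)/a_t}$. Otherwise set $\pi_{t+1}=\pi_t$.
>
> Return $\hat\theta=\frac1n\sum_t\theta_t$.

## 5 Theoretical Analysis

This section establishes Table 1 in three steps. All proofs are in Appendix A.

1. Algorithm 1 cancels the outliers for all functions at once (Theorem 2). This bounds the excess risk for an arbitrary class (Theorem 3).
2. Algorithm 2 attains faster rates for convex losses (Theorem 5).
3. Neither result can be improved by more than logarithmic factors (Theorem 6).

The first theorem makes no assumption on the data or on the positions of the outliers.

**Theorem 2.** *Fix any $H\subset[n]$ with $|H|\le m$, and let $o_i=\mathbf 1\{i\in H\}$. With probability at least $1-\delta$, Algorithm 1 makes at most $16m$ audits, and every $f\in\mathcal F$ satisfies*

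$$\Big|\sum_{i=1}^nw_if_i-\sum_{i\notin H}f_i\Big|\le\sqrt{6\Lambda_{\mathcal F}\sum_{i\notin H}f_i^2}+\frac{4n\Lambda_{\mathcal F}}m.$$

The first term involves only the clean instances. It is the order of the sampling error that would remain after auditing the whole dataset. Uniform audits would instead give $\frac nm\sum_{i\in H}f_i^2$ under the root. That quantity is large exactly when the outliers lie where a model has high loss.

As in the analysis of DORO, the next theorem needs a moment bound only at the selected model.

**Theorem 3.** *For an arbitrary class, let $\hat\theta$ minimize $\mathcal R^-$ and let $\sigma=\|\ell(\hat\theta;Z)\|_p$. With probability at least $1-O(\delta)$, the procedure makes at most $16m$ audits, and its excess risk is at most*

$$O_p(1)\,B\left[\sqrt{\frac{\epsilon\Lambda}{\alpha m}}+\Big(\frac\Lambda{\alpha m}\Big)^{1-1/p}\right]\ \text{ for CVaR},\qquad O_p(1)\,B\Big(\frac\Lambda{\alpha_*m}\Big)^{\nu}\ \text{ for }\chi^2\text{-DRO}.$$

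DORO has excess risk of order $\epsilon^{1-1/p}$ and $\epsilon^{\nu}$ in these two cases. The audits thus replace the contamination level $\epsilon$ by $\Lambda/m$. The additional term for CVaR is the sampling error of about $m/\epsilon$ clean instances.

For convex losses, the level can be lowered by another factor of $\epsilon$. The key is that the mean of a log-concave distribution has the following property, which involves no bound on the gradient.

**Lemma 4.** *Let $\pi$ be a log-concave density on a convex body, with mean $\bar u$, and let $h\ge0$ be convex. Then, with $K_0=677$,*

$$-\log\mathbb E_\pi e^{-h}\ge\frac{h(\bar u)}{1+K_0h(\bar u)}.$$

**Theorem 5.** *Suppose the loss is convex, $\sup_\theta\|\ell(\theta;Z)\|_p\le\sigma$, and $\alpha\le\epsilon$. Let $m\ge2$, $n=\lceil m/\epsilon\rceil$ and $\Delta=(d+2)(\log n)/n$. Define*

$$\xi=B\sqrt{\Delta/\alpha}\ \text{ for CVaR},\qquad\xi=B(\Delta/\alpha_*)^\nu\ \text{ for }\chi^2\text{-DRO}.$$

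*If $\xi\le B$, then Algorithm 2 with $\lambda=\Delta/(K_0\xi)$ makes $O(m)$ audits in expectation and has expected excess risk $O(\xi)$.*

If $\xi>B$, every model already has excess risk at most $\xi$. When $\epsilon$ and $\alpha$ are comparable, the theorem gives excess CVaR risk $\tilde O(B\sqrt{d/m})$, however small the minority is.

**Theorem 6.** *Let $\alpha\le\epsilon\le1/2$ and $m\ge0$. For each entry $E$ in the last two rows of Table 1, there is a problem of the corresponding type, of dimension $O(d)$, with the following property. Every learner that makes at most $m$ audits in expectation has expected excess risk $\Omega(B\min\{1,E\})$ on some instance with $\sup_\theta\|\ell(\theta;Z)\|_p\le\sigma$. The learner may know $P_{\rm train}$ and use any number of rounds.*

The case $m=0$ gives the first row of the table. For arbitrary classes, Theorems 3 and 6 show that two rounds are as good as any number, up to logarithms. They also show a limitation: for $\chi^2$-DRO over an arbitrary class, the worst-case rate is that of $m$ clean samples.

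## 6 Model Selection

The experiments of Zhai et al. select a checkpoint using a validation set with full domain labels. They ask what can be done without one. We determine how few domain labels suffice.

Let $\Theta$ consist of $M\ge2$ checkpoints, with losses in $[0,1]$ and $\mathbb E_{P_{\rm train}}\ell(\theta;Z)\le L$. Domain memberships are now hidden attributes of an instance, and an audit reveals them together with $o_i$. We assume that the proportions $\alpha_k=P(\mathcal D_k)$ are known. Theorem 2 applies because its hidden set can be a minority just as well as a set of outliers.

**Theorem 7.** *For $\xi\in(0,1)$, two rounds with a total of*

$$O\Big(\frac{(L+\xi)\log(MK/\delta)}{\xi^2}\sum_k\frac1{\alpha_k}\Big)$$

*audits suffice to select $\hat\theta$ with $\mathcal R_{\max}(\hat\theta)\le\min_\theta\mathcal R_{\max}(\theta)+\xi$, with probability at least $1-\delta$.*

*Conversely, let $\alpha\le L\le1/2$ and $\xi\le1/16$. Even with one domain of size $\alpha$ and no outliers, an expected gap of at most $\xi$ requires $\Omega\big(L\log M/(\alpha\xi^2)\big)$ audits.*

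This guarantee is for the worst-case risk itself rather than a DRO upper bound on it. The two bounds match when $K$ is constant and $\xi\le L$. Compared with the $\log(M)/(\alpha\xi^2)$ labels used by random labeling, the cost is multiplied by the average loss $L$. This holds even when the checkpoints make their errors on entirely different instances.

## 7 Discussion

When outliers are as numerous as a minority, the data alone cannot tell them apart. We showed how much outside information is needed to do so. For convex losses, auditing an $O(\epsilon)$ fraction of the data recovers the rates of a clean dataset. For CVaR over an arbitrary class, two rounds recover the leading term.

Our results have several limits. We assume that the auditor is correct and that outliers are added to the data rather than substituted for chosen instances. Algorithm 1 takes time $O(mn|\mathcal F|)$, which is polynomial for a list of checkpoints but in general exponential in $d$. Algorithm 2 needs $\sigma$, and we analyze it with exact means, whereas an implementation would approximate them by log-concave sampling. We have not run experiments.

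Two questions remain. Theorems 2 and 3 also hold when $\epsilon<\alpha$, but we have not determined the minimax rates there. We also do not know how many rounds are needed to attain the convex rates.

## A Proofs

### A.1 Proof of Theorem 2

Write $\Lambda=\Lambda_{\mathcal F}$. If $m^2\le n\Lambda$, the error is at most $|H|\le m\le n\Lambda/m$. So assume $m^2>n\Lambda$, which also gives $m>\Lambda$.

**The multipliers stay bounded.** Since $a_0\le a_t(i)\le1$, every update multiplies by $1+X$ with $|X|\le1/2$. In one step, the potential $V+|\mathcal F|^{-1}\sum_fW_f$ changes by

$$\frac V2\Big[a-a_0-o_i+\omega\Big(\frac{o_i}a-1\Big)\Big],\qquad\omega=\omega_t(i_t).$$

The bracket is nonpositive in each case:

- If $o_i=0$, it equals $a-a_0-\omega\le0$.
- If $o_i=1$ and $a=1$, it equals $-a_0$.
- If $o_i=1$ and $a<1$, then $\omega\le a$, so it is at most $a-a_0-1+(1-a)=-a_0$.

The potential starts at 2. Hence at the end $V\le2$ and $W_f\le2|\mathcal F|$.

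**From the first round to the whole dataset.** For $|X|\le1/2$ we have $(1+X)^{-1}\le1-\frac23X_++2X_-$. Let $\mathbb E_t$ denote expectation given $i_1,\dots,i_{t-1}$. For the factors $1+X_t$ of any one multiplier, it follows that

$$\prod_t(1+X_t)^{-1}\exp\Big(\tfrac23\mathbb E_t(X_t)_+-2\,\mathbb E_t(X_t)_-\Big)$$

has expectation at most 1. We know that $\prod_t(1+X_t)\le2|\mathcal F|$. By Markov's inequality, with probability at least $1-\delta/(6|\mathcal F|)$,

$$\sum_t\mathbb E_t(X_t)_+\le3\sum_t\mathbb E_t(X_t)_-+\tfrac32\Lambda.\tag{2}$$

Thus (2) holds for all multipliers with probability at least $1-\delta/3$.

For $W_f$ we have

$$\mathbb E_t(X_t)_+=\frac{a_0}{2n}\sum_{i\in H}f_i^2\Big(\frac1{a_t(i)}-1\Big),\qquad\mathbb E_t(X_t)_-=\frac{a_0}{2n}\sum_{i\notin H}f_i^2.$$

By (2) and the convexity of $a\mapsto1/a$,

$$\sum_{i\in H}f_i^2\Big(\frac1{\bar a(i)}-1\Big)\le3\sum_{i\notin H}f_i^2+\frac{3n^2\Lambda}{m^2}.\tag{3}$$

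For $V$ we have $\mathbb E_t(X_t)_+=\frac1{2n}\sum_{i\notin H}(a_t(i)-a_0)$ and $\mathbb E_t(X_t)_-\le|H|/(2n)$. So (2) gives

$$\sum_{i\notin H}(\bar a(i)-a_0)\le3|H|+3n\Lambda/m\le6m.$$

Adding $na_0+|H|\le 2m$, we obtain $\sum_i\bar a(i)\le8m$.

**The second round.** Condition on these events. By the Chernoff bound, the second round exceeds $15m$ audits with probability at most $e^{8(e-1)m-15m}\le e^{-\Lambda}$.

The error for $f$ is $\sum_{i\in H}w_if_i$. Its terms are independent, centered and bounded by $n/m$, and its variance is the left side of (3). By Bernstein's inequality, except with probability $2e^{-\Lambda}$, its absolute value is at most

$$\sqrt{6\Lambda\sum_{i\notin H}f_i^2}+\Big(\sqrt6+\frac23\Big)\frac{n\Lambda}m.$$

The total failure probability is at most $\delta/3+(2|\mathcal F|+1)e^{-\Lambda}<\delta$. ∎

### A.2 Proof of Theorem 3

We may assume that $\zeta\le\alpha_*/C$ for a large constant $C$, since otherwise the risk bounds follow from $\mathcal R(\hat\theta)\le B$. (In that case the procedure can skip the audits.) By the Chernoff bound, with probability $1-O(\delta)$ there are at most $m$ outliers and $n_0\ge n/4$ clean instances. Given the hidden bits, the clean instances are i.i.d. from $P$.

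We use the relative VC inequality (Boucheron et al., 2005, Theorem 5.1). It implies that, with probability $1-\delta$, every set $A$ in a class of VC dimension $d$ satisfies

$$|P_{n_0}(A)-P(A)|\le C\big(\sqrt{P(A)\Lambda/n_0}+\Lambda/n_0\big).$$

Sauer's lemma gives $\Lambda_{\mathcal F}=O(\Lambda)$, and we have $\Lambda/n_0=O(\epsilon\zeta)$. Let $S_\theta(\tau)=P(\ell(\theta;Z)>\tau)$. Combining the last display with Theorem 2, for all $\theta$ and $\tau$,

$$\Big|\frac1{n_0}\sum_iw_i\mathbf 1\{\ell(\theta;z_i)>\tau\}-S_\theta(\tau)\Big|\le C\big(\sqrt{\epsilon\zeta S_\theta(\tau)}+\zeta\big).$$

The all-ones vector gives $|\sum_iw_i/n_0-1|\le C(\sqrt{\epsilon\zeta}+\zeta)\le1/2$. Dividing, we get $|\hat S_\theta-S_\theta|\le C(\sqrt{\epsilon\zeta S_\theta}+\zeta)$. Since $S_\theta$ is nonincreasing, a large enough $C_1$ ensures that

$$0\le S_\theta-S_\theta^-\le C\big(\sqrt{\epsilon\zeta S_\theta}+\zeta\big).\tag{4}$$

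Both risks are monotone in the survival function, so $\mathcal R^-(\hat\theta)\le\mathcal R^-(\theta)\le\mathcal R(\theta)$ for all $\theta$. It remains to bound $\mathcal R(\hat\theta)-\mathcal R^-(\hat\theta)$. We drop the subscript $\hat\theta$. Markov's inequality gives $S(\tau)\le(\sigma/\tau)^p$.

**CVaR.** Let $\eta=\inf\{\tau\ge0:S^-(\tau)\le\alpha\}$, which is optimal in (1) for $S^-$. For $\tau\ge\eta$, (4) gives $S\le2S^-+C\zeta\le C\alpha$. Therefore

$$\begin{aligned}\mathcal R-\mathcal R^-\le\frac1\alpha\int_\eta^\infty(S-S^-)\,d\tau&\le\frac C\alpha\int_0^\infty\Big(\sqrt{\epsilon\zeta\min\{\alpha,(\sigma/\tau)^p\}}+\min\{\zeta,(\sigma/\tau)^p\}\Big)d\tau\\&\le O_p(1)\,\frac\sigma\alpha\big(\sqrt{\epsilon\zeta}\,\alpha^{\nu}+\zeta^{1-1/p}\big).\end{aligned}$$

This is the claimed bound.

**$\chi^2$-DRO.** Let $\eta\ge-4\sigma$ be optimal for $S^-$. Treating $S\le\zeta$ and $S>\zeta$ separately, (4) gives

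$$\sqrt S-\sqrt{S^-}\le C\min\{\zeta,(\sigma/\tau)^p\}^{1/2}.$$

Extend both functions by 1 for $\tau<0$. Then $\|(\ell-\eta)_+\|_2$ is the $L^2$ norm of $\sqrt S$ with respect to $2(\tau-\eta)_+d\tau$. The triangle inequality gives

$$\mathcal R-\mathcal R^-\le Cc\Big(\int_0^\infty(\tau+4\sigma)\min\{\zeta,(\sigma/\tau)^p\}\,d\tau\Big)^{1/2}\le O_p(1)\,c\sigma\zeta^\nu=O_p(1)\,B(\zeta/\alpha_*)^\nu.\qquad∎$$

### A.3 Proof of Lemma 4

Let $x=h(\bar u)$, and assume $x>0$. The mean is an interior point, so $h$ has a subgradient $g$ there. Then $h\ge(x+X)_+$, where $X=\langle g,u-\bar u\rangle$ is centered and log-concave. Let $s$ be its standard deviation. If $s>0$, then $\Pr(X\ge0)\ge1/e$ and the density of $X$ is at most $1/s$ (Lovász & Vempala, 2007, Lemmas 5.4 and 5.5).

We construct $Y$ with $0\le Y\le h$, $\mathbb EY\ge x$ and $\mathbb EY^2\le K_0x^2$.

- If $s\le26x$, take $Y=(x+X)_+$.
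- If $s>26x$, then $\Pr(X\ge3x)\ge1/e-3/26\ge1/4$. Take $Y=4x\,\mathbf 1\{X\ge3x\}$.

Scale $Y$ down so that $\mathbb EY=x$. By $1-e^{-y}\ge y/(1+y)$ and Cauchy–Schwarz,

$$-\log\mathbb Ee^{-h}\ge\mathbb E(1-e^{-Y})\ge\mathbb E\frac Y{1+Y}\ge\frac{(\mathbb EY)^2}{\mathbb E(Y+Y^2)}\ge\frac x{1+K_0x}.\qquad∎$$

### A.4 Proof of Theorem 5

Put $\kappa=K_0\lambda=\Delta/\xi$. The condition $\xi\le B$ gives $1/n\le\Delta\le\alpha_*$. For both risks it follows that $\xi^2\ge B^2\Delta/\alpha$. Since $\alpha\le\epsilon$,

$$\kappa T\le\kappa B/\alpha\le\xi/B\le1,\qquad B/n\le\xi.\tag{5}$$

Let $F(u)=\mathbb E_PG(u;Z)$ and $\mathcal R^*=\inf_\theta\mathcal R(\theta)$. Let $b=0$ for CVaR and $b=4\sigma$ for $\chi^2$-DRO. Then

$$\inf_UF\le\mathcal R^*+b+B/n,\qquad\sup_UF\le CBn^2.$$

For $\chi^2$-DRO, the first bound follows by taking the optimal $\eta$ and $\mu=\max\{c\|(\ell-\eta)_+\|_2,B/n\}\le5B$. The second uses $1/\alpha_*\le n$ and $\|(\ell-\eta)_+\|_p\le5\sigma$.

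Define

$$\Phi(u)=\mathbb E_P\frac{G(u;Z)}{1+\kappa G(u;Z)},\qquad\bar\Phi=\frac1n\sum_t\mathbb E\,\Phi(u_t).$$

**Bounding $\bar\Phi$.** Let $y_t=1/a_t$ if step $t$ makes an update, and $y_t=0$ otherwise. Let $\mathcal W$ be the average over $U$ of $\exp(-\lambda\sum_ty_tG(u;z_t))$. Every $\pi_t$ is log-concave, and

$$-\log\mathcal W=\sum_t-\log\mathbb E_{\pi_t}e^{-\lambda y_tG(\cdot;z_t)}.$$

Apply Lemma 4 to each term and take expectations. When $a_t>0$ we have $G(u_t;z_t)/a_t=\max\{G(u_t;z_t),T\}$, so

$$\mathbb E[-\log\mathcal W]\ge(1-\epsilon_0)\lambda\sum_t\mathbb E\,\mathbb E_P\frac{G(u_t;Z)}{1+\kappa\max\{G(u_t;Z),T\}}\ge\frac{(1-\epsilon_0)\lambda n\bar\Phi}{1+\kappa T}.$$

For an upper bound, fix $u^*\in U$ and restrict the average to $(1-n^{-3})u^*+n^{-3}U$. This set has relative volume at least $n^{-3(d+2)}$. On it, convexity gives $F\le F(u^*)+CB/n$. Also $\mathbb E[y_tG(u;z_t)]\le(1-\epsilon_0)F(u)$ for each fixed $u$. By Jensen's inequality,

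$$\mathbb E[-\log\mathcal W]\le3n\Delta+(1-\epsilon_0)\lambda n\big(F(u^*)+CB/n\big).$$

Combining the two bounds with $\Delta/\lambda=K_0\xi$, $\epsilon_0\le1/2$ and (5), we obtain

$$\bar\Phi\le(1+\xi/B)(\mathcal R^*+b+C\xi)\le\mathcal R^*+b+C\xi\le CB.\tag{6}$$

**Counting audits.** Outliers account for at most $\epsilon n$ audits in expectation. Since $\kappa\le1/T$,

$$\min\{1,G/T\}\le\frac{2G}{T+G}\le\frac2T\cdot\frac G{1+\kappa G}.$$

So clean instances account for at most $2n\bar\Phi/T\le C\epsilon n$ audits. The total is $O(m)$.

**From $\Phi$ to the risk.** We show that every $u\in U$, with $\Theta$-component $\theta$, satisfies

$$\mathcal R(\theta)+b\le(1+C\xi/B)\,\Phi(u)+C\xi.\tag{7}$$

The theorem then follows from (6) and the convexity of $\mathcal R$.

For CVaR,

$$\mathcal R(\theta)\le F(u)=\Phi(u)+\kappa\,\mathbb E_P\frac{G^2}{1+\kappa G}.$$

On $\{\ell\le B\}$ we have $G\le2B/\alpha$. On $\{\ell>B\}$ we have $G\le2\ell/\alpha$, and $\mathbb E_P[\ell^2;\ell>B]\le\sigma^pB^{2-p}=\alpha B^2$. The last term is therefore at most $(\kappa B/\alpha)(2\Phi+4B)$. Now (5) gives (7).

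For $\chi^2$-DRO, write $Y=(\ell-\eta)_+$, $r=4\sigma+\eta+\mu/2\in[0,8B]$ and $\psi=1/(1+\kappa G)$. Let $x=\mathbb E_P(1-\psi)^2/\Delta$. We have the identities

$$\psi G=\psi^2G+(1-\psi)^2/\kappa,\qquad1-\psi=\kappa\psi G.$$

The second gives $\mathbb E_P\psi^2\ge1-2\kappa\Phi$. The first then gives

$$\Phi\ge r(1-2\kappa\Phi)+\frac{c^2\|\psi Y\|_2^2}{2\mu}+\xi x\ge4\sigma+\eta+c\|\psi Y\|_2-16\kappa B\Phi+\xi x.$$

Since $0\le1-\psi\le1$ and $1/\nu\ge2$, Hölder's inequality gives

$$c\|(1-\psi)Y\|_2\le c\|Y\|_p\|1-\psi\|_{1/\nu}\le5c\sigma(x\Delta)^\nu=5\xi x^\nu.$$

Finally, $\mathcal R(\theta)\le\eta+c\|\psi Y\|_2+c\|(1-\psi)Y\|_2$. Hence

$$\mathcal R(\theta)+4\sigma\le(1+16\kappa B)\Phi+\xi(5x^\nu-x).$$

As $5x^\nu-x\le7$ for all $x\ge0$, this proves (7). ∎

### A.5 Proofs of Proposition 1 and Theorem 6

In each construction, $P_{\rm train}$ has finite support and does not depend on the hidden parameter. Only the audit answers carry information. We call the support points *cells*, and we allow the learner to audit a fresh instance from any cell. The first lemma is Assouad's argument.

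**Lemma 8.** *Let $v$ be uniform on $\{\pm1\}^d$, and let $0<\phi,\gamma\le1/2$. Suppose an audit in cell $(j,s)\in[d]\times\{\pm1\}$ returns a Bernoulli variable with mean $\phi(1+\gamma sv_j)$, and nothing else depends on $v$. If the expected number of audits in these cells is at most $d/(64\phi\gamma^2)$, then any output $\theta\in[-1,1]^d$ has $\mathbb E\langle v,\theta\rangle\le d/2$.*

*Proof.* Flipping $v_j$ changes the law of an answer in block $j$ by KL divergence at most $(2\phi\gamma)^2/(\frac\phi2\cdot\frac14)=32\phi\gamma^2$. Let $N_j$ count the audits in block $j$. The chain rule and Pinsker's inequality give $\mathbb E\,v_j\theta_j\le(16\phi\gamma^2\mathbb EN_j)^{1/2}$. Sum over $j$ and apply Cauchy–Schwarz. ∎

**Lemma 9.** *Let $v$ be uniform on $[J]^d$, with $J\ge2$. Suppose an audit in cell $(j,s)$ returns a signal with probability $\phi\,\mathbf 1\{s=v_j\}$, and nothing else depends on $v$. If the expected number of audits is at most $dJ/(64\phi)$, then any estimate of $v$ is wrong on at least $d/4$ coordinates in expectation.*

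*Proof.* Put $N_0=J/(8\phi)$. By Markov's inequality, $\sum_j\Pr(N_j>N_0)\le d/8$. Fix $j$, and couple the run with one in which block $j$ never signals. The second run is independent of $v_j$, so it guesses $v_j$ with probability $1/J$. Among its first $\lfloor N_0\rfloor$ audits of block $j$, at most $N_0/J$ are expected to fall in cell $(j,v_j)$. So the two runs separate during these audits with probability at most $\phi N_0/J=1/8$. The expected fraction of correct coordinates is thus at most $1/8+1/8+1/J\le3/4$. ∎

We also use the fact that the indicator of an event of probability $t\le c^{-2}$ has $\chi^2$-DRO risk

$$t+\sqrt{(c^2-1)t(1-t)}\ge c\sqrt t/2\tag{8}$$

(Zhai et al., 2021, Lemma 10).

**Proof of Proposition 1.** Let $J=\lceil1/\alpha\rceil$, and let $P_{\rm train}$ be uniform on cells $(i,j,s)\in[J]\times[d]\times\{\pm1\}$. The model $(i,\theta)\in[J]\times\{\pm1\}^d$ has loss $B$ on the cells $(i,j,\theta_j)$, $j\in[d]$, and loss 0 elsewhere. This class has VC dimension $O(d)$.

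Choose $i^*$ and $v$ uniformly. An instance in $(i^*,j,s)$ is an outlier with probability $(1+\gamma sv_j)/2$, and all other instances are clean. Then $\epsilon_0=1/(2J)\le\epsilon$. Each model has nonzero loss with clean probability at most $1/(2J-1)\le\alpha$, so the moment bound holds. Its CVaR is at least

$$\frac B{(2J-1)\alpha}\cdot\frac{1-\gamma\langle v,\theta\rangle/d}2,$$

with equality when $i=i^*$. Since $(2J-1)\alpha\le3$, its excess risk is at least $B\gamma(1-\langle v,\theta\rangle/d)/6$.

A single round is chosen independently of $i^*$, so at most $\alpha m$ audits are expected in the cells $(i^*,\cdot,\cdot)$. Apply Lemma 8 with $\phi=1/2$ and $\gamma=\min\{1/2,\sqrt{d/(32\alpha m)}\}$. ∎

**Proof of Theorem 6, convex losses.** Let $\Theta=[-1,1]^d$. There is one cell on which the loss is zero. On cell $(j,s)$ the loss is $\sigma t^{-1/p}(1-s\theta_j)/2$, where $t\le\alpha$ is chosen below. The cells $(j,s)$ have total clean probability $t$, so the moment bound holds. We take $\epsilon_0=\epsilon$ and place the outliers so that each cell $(j,s)$ has training probability $((1-\epsilon)t+\epsilon)/(2d)$. Put

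$$\phi=\frac{(1-\epsilon)t}{(1-\epsilon)t+\epsilon}\le\min\Big\{\frac12,\frac t\epsilon\Big\}.$$

For CVaR, let $t=\alpha$ and $P(j,s)=\alpha(1+\gamma sv_j)/(2d)$. An audit in $(j,s)$ finds a clean instance with probability $\phi(1+\gamma sv_j)$, and

$$\mathrm{CVaR}_\alpha(\theta)=\frac B2\Big(1-\gamma\frac{\langle v,\theta\rangle}d\Big).$$

Lemma 8 with $\gamma=\min\{1/2,\sqrt{\epsilon d/(64\alpha m)}\}$ gives expected excess risk at least $B\gamma/4$.

For $\chi^2$-DRO, let $t=\min\{\alpha_*,\epsilon d/(64m)\}$ and $P(j,s)=(t/d)\mathbf 1\{s=v_j\}$. The optimal risk is zero. An audit in $(j,s)$ finds a clean instance with probability $2\phi\,\mathbf 1\{s=v_j\}$. By Lemma 9 with $J=2$, the fraction $x$ of coordinates with $v_j\theta_j\le0$ has $\mathbb Ex\ge1/4$. The loss is at least $\sigma t^{-1/p}/2$ with clean probability at least $xt$. By (8), the risk is at least $xB(t/\alpha_*)^\nu/4$.

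**Proof of Theorem 6, arbitrary classes.** The convex CVaR example has $2d+1$ cells and so has VC dimension $O(d)$. It gives the first CVaR term.

For the remaining two terms, let

$$J=1+\max\{\lceil64m/d\rceil,\lceil1/\alpha_*\rceil\},\qquad t=\frac1{J-1}.$$

Then $t\le\alpha_*$, and $t$ is of order $\min\{\alpha_*,d/m\}$. Let $P_{\rm train}$ be uniform on $[d]\times[J]$. The model $\theta\in[J]^d$ has loss $\sigma t^{-1/p}$ on the cells $(j,\theta_j)$ and loss 0 elsewhere. This class has VC dimension at most $d$.

The outliers are exactly the instances in the cells $(j,v_j)$. Thus $\epsilon_0=1/J\le\epsilon$, the moment bound holds, and the model $v$ has risk zero. A model that differs from $v$ on a fraction $x$ of the coordinates has nonzero loss with clean probability $xt$. Its CVaR is $xB(t/\alpha)^{1-1/p}$. By (8), its $\chi^2$-DRO risk is at least $xB(t/\alpha_*)^\nu/2$. Lemma 9 with $\phi=1$ gives $\mathbb Ex\ge1/4$. For CVaR, we use whichever of the two examples gives the larger bound. ∎

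### A.6 Proof of Theorem 7

**Upper bound.** Let $\Lambda=\log(MK/\delta)$. For each domain $k$, draw a separate sample of size

$$n_k=\Big\lceil\frac{C_2(L+\xi)\Lambda}{\alpha_k^2\xi^2}\Big\rceil,$$

where $C_2$ is a large constant, and put $m_k=\min\{n_k,\lceil2\alpha_kn_k\rceil\}$. Let $H$ be the set of clean members of $\mathcal D_k$ in this sample. Run Algorithm 1 for this hidden set, with the $M$ loss vectors as $\mathcal F$ and confidence parameter $\delta/(2K)$. The $K$ runs share the same two rounds.

By Bernstein's inequality, with probability at least $1-\delta/2$, the following hold for all $k$ and $\theta$: $|H|\le m_k$, $\sum_i\ell(\theta;z_i)\le2n_kL+C\Lambda$, and

$$\Big|\frac1{n_k}\sum_{i\in H}\ell(\theta;z_i)-(1-\epsilon_0)\alpha_k\mathbb E_P[\ell\mid\mathcal D_k]\Big|\le C\Big(\sqrt{\frac{L\Lambda}{n_k}}+\frac\Lambda{n_k}\Big).$$

Define $\hat{\mathcal R}_k(\theta)=(\alpha_kn_k)^{-1}\sum_i(1-w_i)\ell(\theta;z_i)$. Since $n_k/m_k\le1/\alpha_k$, Theorem 2 gives

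$$\big|\hat{\mathcal R}_k(\theta)-(1-\epsilon_0)\mathbb E_P[\ell\mid\mathcal D_k]\big|\le C\Big(\sqrt{\frac{L\Lambda}{\alpha_k^2n_k}}+\frac\Lambda{\alpha_k^2n_k}\Big)\le\frac\xi4.$$

Select the minimizer of $\max_k\hat{\mathcal R}_k$. Its gap is at most $\xi/(2(1-\epsilon_0))\le\xi$, and the number of audits is at most $16\sum_km_k$.

**Lower bound.** Let $d=\lfloor\log_2M\rfloor$. Spread probability $2L$ uniformly over the cells $[d]\times\{\pm1\}$, and put the rest on one extra cell outside the domain. The checkpoint $\theta\in\{\pm1\}^d$ has loss 1 on the cells $(j,-\theta_j)$ and loss 0 elsewhere, so its average loss is $L$.

An instance in $(j,s)$ belongs to the domain with probability $\phi(1+\gamma sv_j)$, where $\phi=\alpha/(2L)$ and $\gamma=8\xi$. The domain then has size $\alpha$, and

$$\mathcal R_{\max}(\theta)=\frac12\Big(1-\gamma\frac{\langle v,\theta\rangle}d\Big).$$

By Lemma 8, a learner with at most $d/(64\phi\gamma^2)=\Omega(L\log M/(\alpha\xi^2))$ audits has expected gap at least $\gamma/4=2\xi$. ∎
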